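\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\hatX}{\hat{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}

\title{Successive Refinement Under Strong-Sense Perfect Perception:
An Elementary Proof for Finite Alphabets and Unlimited Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the rate-distortion-perception region
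found by Yang, Liu, Yuan and Zhou for two-layer successive refinement of a
finite-alphabet memoryless source, under strong-sense perfect perception and
with unlimited common randomness. In each layer, the encoder sends the index of
the first shared codeword whose likelihood ratio exceeds a random threshold, or
reports that there is none. This rule selects no sequence more often than the
target distribution allows, so a decoder obtains the exact source distribution
by supplying the missing probability when a failure is reported. The analysis
of the code rests on a geometric sum and Chebyshev's inequality. It requires no
soft covering lemma, functional representation lemma, method of types or
derandomization. The converse is the standard one.
\end{abstract}

\begin{IEEEkeywords}
Lossy compression, Perfect perception, Successive refinement, Random coding,
Slice sampling
\end{IEEEkeywords}

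\section{Introduction}
\label{sec:intro}

A lossy compressor can have small distortion and still produce outputs that
look nothing like samples of the source. The rate-distortion-perception (RDP)
theory of Blau and Michaeli~\cite{BM} accounts for this by constraining the
distribution of the reconstruction as well as its distortion. A particularly
demanding constraint, called strong-sense perfect perception by Chen \emph{et
al.}~\cite{Chen}, is that the whole reconstructed block be distributed exactly
as the source block.

For a single decoder with unlimited common randomness, this constraint is well
understood. Saldi \emph{et al.}~\cite[Theorem~7]{Saldi} proved a fixed-rate
coding theorem for squared error by drawing codewords from a type class and
correcting the output through optimal transport. Theis and Wagner~\cite{TW} and
Chen \emph{et al.}~\cite[Theorem~9]{Chen} treated variable-length codes by
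invoking the strong functional representation lemma~\cite{LE}.

In successive refinement (SR)~\cite{EC,Rimoldi}, there are two decoders: one
reads a base message, and the other also reads a refinement message. Zhang
\emph{et al.}~\cite{Zhang} studied SR with perception constraints on individual
symbols. Recently, Yang, Liu, Yuan and Zhou~\cite[Theorem~1]{YLYZ} determined
the fixed-length rate region of a finite-alphabet memoryless source under
strong-sense perfect perception with unlimited common randomness. They deduced
it from a result for limited common randomness that involves two auxiliary
random variables and five rate constraints. Their achievability proof compares
a likelihood encoder with an idealized distribution, applies soft covering
three times (twice in the superposition form of~\cite{GCP}), extracts a
deterministic codebook with a variance estimate, and corrects the outputs by
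maximal coupling.

In this paper, we prove \cite[Theorem~1]{YLYZ} in full by a direct argument.
Its key step is a one-sided bound. We let the encoder fail occasionally, and
arrange that the probability of succeeding with any given source and
reconstruction sequences is \emph{at most} the probability of that pair under
the target distribution. This bound passes from one layer to the next by
multiplication, controls the distortion, and leaves a nonnegative deficit that
the decoders fill when the encoder fails. We do not reprove the result
of~\cite{YLYZ} for limited common randomness.

The ingredients have the following origins. The random codebook itself serves
as the common randomness, as in~\cite{Saldi}. Drawing a random level and then a
point above that level is the principle of slice sampling~\cite{Neal,MMR} and
of layered quantizers~\cite{HL}. The density of our threshold is the width
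function of Goc and Flamich~\cite{GF}. Keeping the accepted probability below
the target is a feature of the rejection sampler of Harsha \emph{et
al.}~\cite{HJMR}, and rejection sampling from a finite list was used for
approximate channel simulation by Cao \emph{et al.}~\cite{Cao} and analyzed by
Flamich and Wells~\cite{FW}. Our only lemma is a variant of these samplers.
Finally, sampling from a deficit is the residual step of a maximal coupling,
the device by which Wagner~\cite{Wagner} and Yang \emph{et al.}~\cite{YLYZ} pass
from approximate to exact perception. Our contribution is to combine these
ideas into a two-layer proof that needs none of the cited results.

\section{Problem Formulation and Definitions}
\label{sec:formulation}

\subsection*{Notation}
We write $\bbN$ for the positive integers, $\bbR_+:=[0,\infty)$,
$[m]:=\{1,\ldots,m\}$ and $u^+:=\max\{u,0\}$. For a finite set $\calA$, the
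distributions on $\calA$ form the set $\calP(\calA)$, and $P^n$ is the $n$-fold
product of $P$. For a function $r$ on $\calA$, $P\{r>v\}$ is the probability
under $P$ of the set $\{a:r(a)>v\}$. Information is measured in bits.

\subsection{Problem Formulation}
The model is that of~\cite{YLYZ}. Let $\calX$ be a finite set, let
$P_X\in\calP(\calX)$, and let the source be $X^n\sim P_X^n$. An encoder and two
decoders observe a random variable $K$ that is independent of $X^n$. The
alphabet $\calK$ and the distribution of $K$ are chosen with the code and are
unrestricted. The encoder produces two messages $S_1$ and $S_2$. Decoder~1
forms $\hatX_1^n$ from $(S_1,K)$, and decoder~2 forms $\hatX_2^n$ from
$(S_1,S_2,K)$. For $i\in[2]$, decoder $i$ is judged by a distortion measure
$\Delta_i:\calX^2\to\bbR_+$, extended to blocks by
\begin{align}
\Delta_i^{(n)}(x^n,\hat x^n):=\frac1n\sum_{t\in[n]}\Delta_i(x_t,\hat x_t).
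\end{align}
Let $\Delta_{\max}$ be the largest value taken by $\Delta_1$ or $\Delta_2$.

\subsection{Definitions}
\begin{definition}
An $(n,M_1,M_2)$-code is specified by the distribution of $K$ and three
stochastic maps, each run with its own private randomness:
\begin{align}
f&:\calX^n\times\calK\to\calP([M_1]\times[M_2]),\\
\phi_1&:[M_1]\times\calK\to\calP(\calX^n),\\
\phi_2&:[M_1]\times[M_2]\times\calK\to\calP(\calX^n).
\end{align}
\end{definition}

\begin{definition}
\label{def:region}
Fix $(D_1,D_2)\in\bbR_+^2$. We call $(R_1,R_2)\in\bbR_+^2$ achievable if some
sequence of $(n,M_1,M_2)$-codes satisfies
\begin{align}
\limsup_{n\to\infty}\frac1n\log M_1\le R_1,\qquad
\limsup_{n\to\infty}\frac1n\log(M_1M_2)\le R_2,
\label{eq:rates}
\end{align}
and, for both $i\in[2]$,
\begin{align}
\limsup_{n\to\infty}\bbE\big[\Delta_i^{(n)}(X^n,\hatX_i^n)\big]&\le D_i,
\label{eq:distortion}\\
\hatX_i^n&\sim P_X^n\quad\text{for every }n.
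\label{eq:perception}
\end{align}
The RDP region $\calR_\infty(D_1,D_2|P_X)$ is the closed convex hull of the
achievable pairs.
\end{definition}
Here $R_2$ bounds the total rate of the two layers, and \eqref{eq:perception}
is the strong-sense perfect perception constraint.

\section{Main Result}
\label{sec:main}

Let $\calM(D_1,D_2)$ be the set of distributions
$P_{X\hatX_1\hatX_2}\in\calP(\calX^3)$ whose three marginals all equal $P_X$
and under which $\bbE[\Delta_i(X,\hatX_i)]\le D_i$ for both $i\in[2]$. For such
a distribution, let
\begin{align}
\calR(P_{X\hatX_1\hatX_2}):=\big\{(R_1,R_2)\in\bbR_+^2:\
R_1\ge I(X;\hatX_1),\ R_2\ge I(X;\hatX_1,\hatX_2)\big\}.
\end{align}

\begin{theorem}[Yang, Liu, Yuan and Zhou~\cite{YLYZ}]
\label{thm:main}
For a memoryless source on a finite alphabet, with unlimited common randomness,
and for every $(D_1,D_2)\in\bbR_+^2$,
\begin{align}
\calR_\infty(D_1,D_2|P_X)
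=\bigcup_{P_{X\hatX_1\hatX_2}\in\calM(D_1,D_2)}\calR(P_{X\hatX_1\hatX_2}).
\label{eq:main}
\end{align}
\end{theorem}

Section~\ref{sec:proof} contains the entire proof. For achievability, we apply
one selection rule (Lemma~\ref{lem:select}) to a base list of codewords and
then to a refinement list, and we choose the output upon failure so that
\eqref{eq:perception} holds. The converse is the usual single-letterization, as
in~\cite{Rimoldi,Chen,YLYZ}.

Three remarks are in order. Firstly, it is assumed in~\cite{YLYZ} that
$D_1>D_2$ and that every source symbol has a reconstruction of zero distortion.
The proof below uses neither assumption.

Secondly, the simplification is not due only to leaving out limited common
randomness. The likelihood encoder of~\cite{YLYZ} divides by a sum of
likelihoods over the codebook. Superposition soft covering is used to show that
this sum concentrates, and that step remains when common randomness is
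unlimited. Our encoder tests one codeword at a time, so the distribution of its
choice can be written down exactly.

Thirdly, the strong functional representation lemma used
in~\cite{TW,Chen,Zhang} bounds an entropy, and thus an expected message length.
A proof of Theorem~\ref{thm:main} along those lines would comprise the proof of
that lemma, a conversion to fixed length, and a repair of the output
distribution upon overflow. The code below has fixed length from the start.

\section{Numerical Example}
\label{sec:example}

Before the proof, we show the mechanism for one layer and $n=1$; nothing later
depends on this section. Take $P_X=\mathrm{Bern}(1/4)$, Hamming distortion and
$D_1=0.2$, as in~\cite[Section~IV]{YLYZ}. Consider the test channel that
outputs an independent sample of $P_X$ with probability $8/15$ and copies $X$
otherwise. Its output distribution is $P_X$, and its distortion is
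$\frac{8}{15}\cdot\frac38=0.2$.

Let $K$ consist of two independent $\mathrm{Bern}(1/4)$ codewords. With
probability $8/15$, the encoder uses a low threshold and accepts the first
codeword whatever its value. Otherwise, it uses a high threshold and accepts
only a codeword equal to $X$. It then selects the symbols $0$ and $1$ with
probabilities $\frac34-\frac{7}{320}$ and $\frac14-\frac{21}{320}$,
respectively, and fails with probability $\frac{28}{320}$. Both symbols fall
short of their targets, and the deficits are in the ratio $1:3$. A decoder that
draws from $\mathrm{Bern}(3/4)$ upon failure therefore has output distribution
exactly $\mathrm{Bern}(1/4)$. Its distortion is $0.2+\frac{21}{640}$, and the
excess comes entirely from failures.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Section~\ref{sec:rule} analyzes the selection rule, Section~\ref{sec:ach}
builds the code from it, and Section~\ref{sec:conv} gives the converse.

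\subsection{A General Selection Rule}
\label{sec:rule}

Let $\calA$ be a finite set. Let a \emph{target} $P\in\calP(\calA)$ and a
\emph{proposal} $Q\in\calP(\calA)$ satisfy $P(a)=r(a)Q(a)$ for some
$r:\calA\to\bbR_+$. Define $w(v):=Q\{r>v\}$ for $v\ge0$. For every $L\ge0$,
\begin{align}
\int_L^\infty w(v)\,\mathrm{d}v=\sum_{a\in\calA}Q(a)\big(r(a)-L\big)^+
\le P\{r>L\}.
\label{eq:tail}
\end{align}
At $L=0$ the sum equals one, so $w$ is a probability density on $\bbR_+$.

\begin{lemma}
\label{lem:select}
Let $N\in\bbN$, let $C_1,\ldots,C_N$ be i.i.d.\ with distribution $Q$, and let
$V$ be an independent threshold with density $w$. Let $S$ be the smallest
$j\in[N]$ with $r(C_j)>V$, and let $S:=0$ if there is no such $j$. Then, for
all $a\in\calA$ and $L\ge0$,
\begin{align}
\Pr\{S\ne0,\ C_S=a\}&\le P(a),\label{eq:below}\\
\Pr\{S=0\}&\le\frac{L}{N}+P\{r>L\}.\label{eq:fail}
\end{align}
\end{lemma}

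\begin{proof}
Given $V=v$, the codewords pass the test independently, each with probability
$w(v)$. Since $w(v)\in[0,1]$,
\begin{align}
Nw(v)\big(1-w(v)\big)^N\le\sum_{j\in[N]}w(v)\big(1-w(v)\big)^{j-1}\le1.
\label{eq:geom}
\end{align}
The event $\{S=j,\ C_j=a\}$ occurs exactly when $V<r(a)$, the first $j-1$
codewords fail the test, and $C_j=a$. Hence, by \eqref{eq:geom},
\begin{align}
\Pr\{S\ne0,\ C_S=a\}
=Q(a)\int_0^{r(a)}\sum_{j\in[N]}w(v)\big(1-w(v)\big)^{j-1}\,\mathrm{d}v
\le Q(a)r(a)=P(a).
\end{align}
Next, $\Pr\{S=0\}=\int_0^\infty w(v)(1-w(v))^N\,\mathrm{d}v$. The integral over
$[0,L]$ is at most $L/N$ by \eqref{eq:geom}, and the remainder is at most
$P\{r>L\}$ by \eqref{eq:tail}.
\end{proof}

\subsection{Achievability Proof of Theorem~\ref{thm:main}}
\label{sec:ach}

Fix $P_{X\hatX_1\hatX_2}\in\calM(D_1,D_2)$ and $n,N_1,N_2\in\bbN$. For
$\bx,\by_1,\by_2\in\calX^n$, write
$p(\bx,\by_1,\by_2):=P^n_{X\hatX_1\hatX_2}(\bx,\by_1,\by_2)$. Marginals and
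conditionals of $p$ are identified by the names of their arguments. In
particular, $p(\bx)=P_X^n(\bx)$ and $p(\by_i)=P_X^n(\by_i)$. Whenever the
conditioning sequences have positive probability, define
\begin{align}
r_1:=\frac{p(\by_1|\bx)}{p(\by_1)},\qquad
r_2:=\frac{p(\by_2|\bx,\by_1)}{p(\by_2|\by_1)}.
\end{align}
If a denominator vanishes, then so does its numerator, and we set the ratio to
zero.

\subsubsection{Codebook and Encoder}
The common randomness $K$ consists of the following mutually independent lists:
a base list of $N_1$ codewords drawn i.i.d.\ from $p(\by_1)$ and, for each
sequence $\by_1$ with $p(\by_1)>0$, a refinement list of $N_2$ codewords drawn
i.i.d.\ from $p(\by_2|\by_1)$. Given $X^n=\bx$, the encoder takes two steps,
drawing a fresh private threshold in each.
\begin{itemize}
\item It applies the rule of Lemma~\ref{lem:select} to the base list, with
target $p(\by_1|\bx)$ and ratio $r_1$, and obtains an index $S_1$. If $S_1=0$,
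it sets $S_2:=0$ and stops.
\item Otherwise, let $\by_1$ be the selected codeword, for which $r_1>0$ and
hence $p(\bx,\by_1)>0$. The encoder applies the rule to the refinement list of
$\by_1$, with target $p(\by_2|\bx,\by_1)$ and ratio $r_2$, and obtains an index
$S_2$.
\end{itemize}
The message $S_i$ ranges over $M_i:=N_i+1$ values. When $S_i\ne0$, let $\bY_i$
be the codeword selected in layer $i$. Decoder $i$ can look it up in $K$, since
$S_2\ne0$ implies $S_1\ne0$. Define
\begin{align}
\mu_i(\bx,\by_i):=\Pr\{S_i\ne0,\ X^n=\bx,\ \bY_i=\by_i\},\qquad
\varepsilon_i:=\Pr\{S_i=0\}=1-\sum_{\bx,\by_i}\mu_i(\bx,\by_i),
\label{eq:mu}
\end{align}
where the probabilities are over all the randomness, including $K$.

The base list is independent of $X^n$, so Lemma~\ref{lem:select} applies to the
first step conditionally on $X^n=\bx$. The event defining $\mu_1(\bx,\by_1)$
depends only on the source, the base list and the first threshold. It is thus
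independent of the refinement lists, and the lemma applies to the second step
conditionally on this event. Therefore, \eqref{eq:below} gives
\begin{align}
\mu_1(\bx,\by_1)\le p(\bx,\by_1),\qquad
\mu_2(\bx,\by_2)\le\sum_{\by_1:\,p(\bx,\by_1)>0}
\mu_1(\bx,\by_1)\,p(\by_2|\bx,\by_1)\le p(\bx,\by_2).
\label{eq:dom}
\end{align}

\subsubsection{Decoders, Perception and Distortion}
If $S_i\ne0$, decoder $i$ outputs $\bY_i$. If $S_i=0$, it outputs a private
sample from the normalized deficit
\begin{align}
\nu_i(\by_i):=\frac{1}{\varepsilon_i}
\Big(p(\by_i)-\sum_{\bx}\mu_i(\bx,\by_i)\Big),
\end{align}
which is nonnegative by \eqref{eq:dom} and sums to one by \eqref{eq:mu}. (If
$\varepsilon_i=0$, the deficit is identically zero and $\nu_i$ is arbitrary.
The code is likewise arbitrary on inputs of probability zero.) Then
\begin{align}
\Pr\{\hatX_i^n=\by_i\}=\sum_{\bx}\mu_i(\bx,\by_i)+\varepsilon_i\nu_i(\by_i)
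=p(\by_i)=P_X^n(\by_i),
\end{align}
so \eqref{eq:perception} holds for every $n$. Since $\Delta_i\ge0$,
\eqref{eq:dom} also gives
\begin{align}
\bbE\big[\Delta_i^{(n)}(X^n,\hatX_i^n)\big]
\le\sum_{\bx,\by_i}p(\bx,\by_i)\Delta_i^{(n)}(\bx,\by_i)
+\varepsilon_i\Delta_{\max}
\le D_i+\varepsilon_i\Delta_{\max}.
\label{eq:dist}
\end{align}

\subsubsection{Failure Probability and Rates}
Let $L_1,L_2\ge0$. We bound $\Pr\{S_1=0\}$ by summing \eqref{eq:fail} with
weights $p(\bx)$, and we bound $\Pr\{S_1\ne0,\ S_2=0\}$ by summing it with
weights $\mu_1(\bx,\by_1)\le p(\bx,\by_1)$. Adding the two bounds yields
\begin{align}
\varepsilon_1\le\varepsilon_2
\le\sum_{i\in[2]}\Big(\frac{L_i}{N_i}+p\{r_i>L_i\}\Big).
\label{eq:eps}
\end{align}
Under $p$, $\log r_i$ is a sum of $n$ i.i.d.\ terms with finite variance
$\sigma_i^2$ and mean $I_i$, where $I_1:=I(X;\hatX_1)$ and
$I_2:=I(X;\hatX_2|\hatX_1)$. Choose
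\begin{align}
L_i:=2^{nI_i+n^{3/4}},\qquad N_i:=\lceil nL_i\rceil.
\end{align}
By Chebyshev's inequality, the right side of \eqref{eq:eps} is at most
$2/n+(\sigma_1^2+\sigma_2^2)/\sqrt n$. This tends to zero, so \eqref{eq:dist}
implies \eqref{eq:distortion}. Finally,
\begin{align}
\frac1n\log M_1\to I(X;\hatX_1),\qquad
\frac1n\log(M_1M_2)\to I_1+I_2=I(X;\hatX_1,\hatX_2).
\end{align}
Hence \eqref{eq:rates} holds for every
$(R_1,R_2)\in\calR(P_{X\hatX_1\hatX_2})$, and every such pair is achievable.

\subsection{Converse Proof of Theorem~\ref{thm:main}}
\label{sec:conv}

For $P\in\calP(\calX^3)$ with first marginal $P_X$, let $F_1(P)$ and $F_2(P)$
be the values of $I(X;\hatX_1)$ and $I(X;\hatX_1,\hatX_2)$ under $P$. Both
functions are continuous. They are also convex, because mutual information is
convex in the channel for a fixed input distribution. Since $\calM(D_1,D_2)$ is
compact and convex, the union in \eqref{eq:main} is closed and convex. It thus
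suffices to show that it contains every achievable pair $(R_1,R_2)$.

Take a sequence of codes as in Definition~\ref{def:region}. For the code of
length $n$, let $\bar P_n$ be the average over $t\in[n]$ of the distributions
of $(X_t,\hatX_{1,t},\hatX_{2,t})$. By \eqref{eq:perception}, all three
marginals of $\bar P_n$ equal $P_X$. Moreover, the expectation of
$\Delta_i(X,\hatX_i)$ under $\bar P_n$ is
$\bbE[\Delta_i^{(n)}(X^n,\hatX_i^n)]$. We have
\begin{align}
\log M_1\ge I(X^n;S_1|K)=I(X^n;S_1,K)\ge I(X^n;\hatX_1^n)
\ge\sum_{t\in[n]}I(X_t;\hatX_{1,t})\ge nF_1(\bar P_n),
\end{align}
where the five steps use, in order, $S_1\in[M_1]$, the independence of $K$ and
$X^n$, data processing, the independence of the source symbols, and convexity.
The same chain with $(S_1,S_2)$ in place of $S_1$ and $(\hatX_1^n,\hatX_2^n)$
in place of $\hatX_1^n$ gives $\log(M_1M_2)\ge nF_2(\bar P_n)$.

Let $\bar P$ be a subsequential limit of $\bar P_n$ in the compact set
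$\calP(\calX^3)$. Its marginals equal $P_X$, so \eqref{eq:distortion} shows
that $\bar P\in\calM(D_1,D_2)$. By \eqref{eq:rates} and continuity,
$R_i\ge F_i(\bar P)$ for both $i\in[2]$. Thus $(R_1,R_2)\in\calR(\bar P)$, and
Theorem~\ref{thm:main} is proved.\hfill$\square$

\section{Conclusion}
\label{sec:conclusion}

We gave an elementary proof of the RDP region of~\cite{YLYZ} for two-layer SR
of a finite-alphabet memoryless source under strong-sense perfect perception
with unlimited common randomness. A random threshold keeps the probability of
each successful outcome below its target, and both the exact output
distribution and the distortion bound follow from that inequality. The price is
that the whole random codebook is shared. Although $K$ takes finitely many
values at each blocklength, our argument gives no finite bound on its rate. For
the tradeoff with limited common randomness, we refer to~\cite{YLYZ}.

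\end{document}
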